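# NORMALIZED CUTS AND EXIT TIMES WITHOUT A SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavish and Nadler proved that the normalized cut of a cluster in an undirected graph equals its inverse exit time up to an error of $16\varepsilon^2/\Gamma$, provided that the connection strength $\varepsilon$ is below one eighth of the cluster's spectral gap $\Gamma$. We prove a second order bound for every strongly connected directed cluster and every $\varepsilon$. It replaces $\varepsilon$ by an averaged connection strength, and $1/\Gamma$ by a trapping time $\Theta$ built from the exit times of subsets of the cluster. This parameter is optimal for each individual cluster: for $\varepsilon\le1$, the largest possible ratio between the normalized cut and the inverse exit time is $1+\Theta\varepsilon$, up to absolute factors. The trapping time is at most four times the inverse of the Poincaré gap or of the singular value gap, and it can stay bounded while both gaps tend to zero. For undirected graphs we also show that the best constant in place of $16$ is $1/4$.

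**Key words.** normalized cut, directed graph, nonreversible Markov chain, exit time, principal eigenvalue, capacity

**AMS subject classifications.** 60J10, 15A42, 15B51, 62H30

## 1. Introduction

The separation of a cluster $A$ from the rest $B$ of a weighted graph can be measured by the normalized cut $Ncut(A,B)$, or by the characteristic time $\tau_{A\to B}$ that a random walk needs to leave $A$. Gavish and Nadler [9] related these two measures. For a symmetric graph, and under a mild condition on the negative eigenvalues of the walk inside $A$, they showed that

$$0\le Ncut(A,B)-\frac1{\tau_{A\to B}}\le\frac{16\,\varepsilon^2}{\Gamma}\qquad\text{if }\varepsilon<\frac\Gamma8.\tag{1.1}$$

Here $\Gamma$ is the spectral gap of that walk, and $\varepsilon$ is the largest ratio of external to internal weight at a node of $A$.

Related estimates occur in the study of rare events. Aldous and Brown [1] and Bianchi and Gaudillière [4] estimate exit rates of reversible chains through a spectral gap. Iscoe and McDonald [12] compare the exit rate of a possibly nonreversible process with its mean killing rate, with an error governed by a Poincaré constant. Gap-based bounds for the perturbed principal eigenvalue also underlie concentration inequalities [13, 16], and for reversible processes a quadratic bound of this kind is equivalent to a Poincaré inequality [10]. For nonreversible chains, recent work has replaced the Poincaré gap by the larger singular value gap of the generator [5]; see also [7, 11, 17].

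All these gaps measure how fast the walk, or its time average, reaches equilibrium. We show that the approximation does not require fast equilibration. Our main result implies that, for every strongly connected directed cluster,

$$0\le Ncut(A,B)-\frac1{\tau_{A\to B}}\le C\,\Theta\,\varepsilon^2,\tag{1.2}$$

where $C$ is an absolute constant and $\Theta$ measures how long the internal walk can avoid a part of $A$. Conversely, the approximation fails for a suitable choice of external edges once $\Theta\varepsilon$ is large.

In the range covered by (1.2), the perturbation may greatly exceed the distance from the principal eigenvalue to the rest of the spectrum, and there is no Rayleigh quotient. Our proof therefore compares stationary flows. It uses the entropy functionals of [6, 3], traces and capacities of nonreversible chains [2, 8], and a dyadic decomposition in the style of Maz'ya [14].

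Section 2 gives the definitions and section 3 the results. We discuss them in section 4 and illustrate them in section 5. Section 6 contains the proofs, apart from a key lemma that is established in the appendix.

## 2. Preliminaries

Let $W$ be a nonnegative weight matrix, not necessarily symmetric, on a finite set $V=A\uplus B$. We assume that $|A|\ge2$, that the graph induced on $A$ is strongly connected, and that some edge leads from $A$ to $B$. Put $W^{x,A}=\sum_{y\in A}W_{x,y}$, and define $W^{x,B}$ similarly.

### 2.1. The normalized cut

The internal walk on $A$ has transition matrix $P(x,y)=W_{x,y}/W^{x,A}$ and stationary distribution $\pi$. Write $\pi(f)=\sum_x\pi(x)f(x)$, and set

$$r(x)=\frac{W^{x,B}}{W^{x,A}},\qquad Ncut(A,B)=\frac{\pi(r)}{1+\pi(r)}.$$

If $W$ is symmetric, then $\pi(x)$ is proportional to $W^{x,A}$ and this is the usual ratio $\mathrm{Cut}(A,B)/\mathrm{Assoc}(A,V)$. In general it is the same ratio after row $x$ of $W$ has been multiplied by $\pi(x)/W^{x,A}$. This rescaling balances the internal weights and leaves the walk unchanged.

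### 2.2. Connection strengths

The worst-case and averaged connection strengths are

$$\varepsilon=\max_{x\in A}r(x),\qquad \varepsilon_*=\|r\|_*,\qquad\text{where }\ \|q\|_*=\int_0^\infty\sqrt{\pi(q>t)}\,dt .$$

The Cauchy–Schwarz inequality gives

$$\|q\|_*^2\le\pi(q)\max q\qquad(q\ge0),\tag{2.1}$$

so $\varepsilon_*\le\varepsilon$. By Markov's inequality, also $\varepsilon_*\le\frac p{p-2}\,\pi(r^p)^{1/p}$ for every $p>2$.

### 2.3. Exit times and the trapping time

Let $\varrho$ denote the spectral radius. As in [9], the characteristic exit time is

$$\tau_{A\to B}=\frac1{1-\varrho\big(\mathrm{diag}(1+r)^{-1}P\big)}.$$

For a nonempty proper subset $S$ of $A$, let $P_S$ be the corresponding principal submatrix of $P$. The exit time of the internal walk from $S$ is $\tau_S=1/(1-\varrho(P_S))$.

**Definition 2.1.** The *trapping time* of $A$ is

$$\Theta=\max_{\emptyset\ne S\subsetneq A}\pi(A\setminus S)\,\tau_S .$$

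It depends only on the weights inside $A$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Main result

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds for every cluster as in section 2.*

1. *For all external weights,*
$$0\le Ncut(A,B)-\frac1{\tau_{A\to B}}\le C\,\Theta\,\varepsilon_*^2\tag{3.1}$$
*and*
$$1\le\tau_{A\to B}\,Ncut(A,B)\le1+C\,\Theta\,\varepsilon.\tag{3.2}$$

2. *For any given internal weights and any $\varepsilon>0$, there are external weights of strength $\varepsilon$ for which*
$$\tau_{A\to B}\,Ncut(A,B)\ge\frac{\Theta\,\varepsilon}{1+\varepsilon}.\tag{3.3}$$

Summing (3.1) over the clusters of a partition gives the multiway version.

**Corollary 3.2.** *Let $V=\biguplus_jA_j$, where each $A_j$ is as in section 2, with parameters $\Theta_j$ and $\varepsilon_{*,j}$. Then $MNcut=\sum_jNcut(A_j,A_j^c)$ satisfies*

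$$0\le MNcut-\sum_j\frac1{\tau_{A_j\to A_j^c}}\le C\sum_j\Theta_j\,\varepsilon_{*,j}^2 .$$

For symmetric graphs, a much simpler argument gives the best constant in (1.1). It adapts the two-state comparison of León and Perron [13].

**Proposition 3.3.** *Let $W$ be symmetric, let $1-\Gamma$ be the second largest eigenvalue of $P$, and put $\mu=1/\tau_{A\to B}$. For every $\varepsilon>0$,*

$$Ncut(A,B)-\mu\le\big(1-Ncut(A,B)\big)\frac{\mu\,(\varepsilon-(1+\varepsilon)\mu)}\Gamma\le\frac{\varepsilon^2}{4\Gamma}.\tag{3.4}$$

*The first inequality is an equality if $|A|=2$ and $r=(0,\varepsilon)$. The constant $1/4$ cannot be lowered.*

## 4. Discussion

### 4.1. Sharpness

Fix the internal weights and $\varepsilon\le1$. By (3.2) and (3.3), the supremum of $\tau_{A\to B}\,Ncut(A,B)$ over external weights of strength $\varepsilon$ lies between $(1+\Theta\varepsilon)/3$ and $1+C\Theta\varepsilon$. Thus $1/\Theta$ is the strength at which the approximation breaks down, for each cluster separately. In particular, no cluster admits a coefficient smaller than $\Theta/2-1$ in place of $C\Theta$ in (3.2).

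### 4.2. Comparison with spectral gaps

The singular value gap [5] is the largest $s$ such that $\|(I-P)f\|\ge s\|f\|$ in $L^2(\pi)$ whenever $\pi(f)=0$. It equals $\Gamma$ for symmetric graphs. In general, Cauchy–Schwarz shows that it is at least the Poincaré gap, that is, the spectral gap of $(P+P^*)/2$. Moreover, $1/s$ is at most a constant times the mixing time [5, Theorem 1.4]. We claim that

$$\Theta\le4/s.\tag{4.1}$$

Theorem 3.1 therefore implies the analogue of (1.1) for each of these parameters.

To prove (4.1), extend a nonnegative Perron vector $\phi$ of $P_S$ by zero. Then $(I-P)\phi\le\phi/\tau_S$ on $A$. The stochastic matrix $Q=s((1+s)I-P)^{-1}$ thus satisfies $\phi\le(1+1/(s\tau_S))Q\phi$. If $\pi(f)=0$, then $\|((1+s)I-P)f\|^2\ge2s^2\|f\|^2$, so $Q$ has norm at most $3/4$ on such functions. Since $\mathrm{Var}_\pi\phi\ge\pi(A\setminus S)\|\phi\|^2$, taking the inner product with $\phi$ gives

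$$1\le\Big(1+\frac1{s\tau_S}\Big)\Big(1-\frac{\pi(A\setminus S)}4\Big),$$

and (4.1) follows.

### 4.3. Limitations

Our proof gives a very large constant $C$, which we have not tried to compute. For symmetric graphs, (3.4) is the bound to use numerically. Also, part 2 of the theorem locates the threshold and the best coefficient in (3.2). It does not assert that a given cluster attains the error in (3.1) for each $\varepsilon$ below the threshold.

## 5. An example

Let $A=\mathbb Z/k\mathbb Z$ with $k\ge3$, and let $P(x,x+1)=9/10$ and $P(x,x-1)=1/10$. The eigenfunction $x\mapsto e^{2\pi ix/k}$ shows that the Poincaré gap is $O(k^{-2})$ and that $s=O(k^{-1})$. It also shows that $P$ has a second eigenvalue within $O(k^{-1})$ of $1$. A bound of the form $\varepsilon^2/\text{gap}$ therefore says nothing when $\varepsilon\gg1/k$.

On the other hand, every proper subset of $A$ lies in a path. On that path, $P$ is diagonally similar to a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $3/10$. Hence $\varrho(P_S)\le3/5$ and $\Theta\le5/2$. By (3.2), the normalized cut gives the inverse exit time with relative error $O(\varepsilon)$, uniformly in $k$ and in the placement of the external edges.

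## 6. Proof of the main result

We abbreviate $\mathcal N=Ncut(A,B)$ and $\mu=1/\tau_{A\to B}$.

### 6.1. Passing to a killing potential

For $q\ge0$ and nonempty $S\subset A$, let $\Lambda(q,S)$ be the smallest real eigenvalue of $(I-P+\mathrm{diag}\,q)_S$, and let $\Lambda(q)=\Lambda(q,A)$. We use two consequences of Perron–Frobenius theory. First, $\Lambda(q,S)$ is nondecreasing in $q$. Second, if $t<\Lambda(q,S)$, there is a function $u$, positive on $S$ and zero elsewhere, with

$$(I-P)u+qu\ge tu\quad\text{on }S.\tag{6.1}$$

By the definition of $\Theta$,

$$\Lambda(0,S)\ge\pi(A\setminus S)/\Theta.\tag{6.2}$$

The Perron vector of $\mathrm{diag}(1+r)^{-1}P$ satisfies $P\phi=(1-\mu)(1+r)\phi$. Therefore

$$\mu=\Lambda(q)\quad\text{and}\quad\pi(q)-\mu=(1+\pi(r))(\mathcal N-\mu)\qquad\text{for }q=(1-\mu)r.\tag{6.3}$$

### 6.2. Lower bounds for $Ncut(A,B)$

Let $\phi>0$ be the eigenvector for $\Lambda(q)$. Then $\Lambda(q)=\pi(q)+1-\pi(P\phi/\phi)$. Stationarity and Jensen's inequality give $\pi(P\phi/\phi)\ge1$. Hence $\Lambda(q)\le\pi(q)$, and $\mu\le\mathcal N$ by (6.3).

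For (3.3), let $S$ attain the maximum defining $\Theta$, and take $r=\varepsilon1_{A\setminus S}$. Then $P_S$ is a principal submatrix of $\mathrm{diag}(1+r)^{-1}P$, so $\tau_{A\to B}\ge\tau_S$. Also $\mathcal N\ge\varepsilon\,\pi(A\setminus S)/(1+\varepsilon)$. Multiplying these inequalities proves (3.3).

### 6.3. Upper bound

We shall prove that

$$\pi(q)-\Lambda(q)\le C\,\Theta\,\|q\|_*^2\qquad\text{for all }q\ge0.\tag{6.4}$$

A *circulation* on a finite set $X$ is a nonnegative matrix $F$ with zero diagonal and strongly connected graph, such that $\sum_yF(x,y)=\sum_yF(y,x)$ for every $x$. Its Laplacian is

$$\mathcal Lg(x)=\sum_yF(x,y)\,(g(x)-g(y)).$$

Given measures $m$ and $\rho$, we call $F$ *$(m,\rho)$-tight* if every nonempty $R\subsetneq X$ admits a function $\psi$, zero on $R$ and positive elsewhere, with

$$\mathcal L\psi(x)\ge m(R)\,\rho(x)\,\psi(x)\qquad(x\notin R).\tag{6.5}$$

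Let $d(a,b)=a\log(a/b)-a+b$, with $d(0,b)=b$. This function is convex and homogeneous of degree one, hence subadditive. It satisfies

$$d(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad d(a,b)\ge a\xi-b(e^\xi-1)\quad(\xi\in\mathbb R).\tag{6.6}$$

The following lemma is the core of the argument. Its proof occupies the appendix.

**Lemma 6.1.** *Let $\pi>0$ and $\nu=h\pi$ be probability measures on $X$, and let $S=\{h>0\}$. Let $F^0$ be a $(\pi,\pi)$-tight circulation on $X$, and let $F^1$ be a $(\pi,\nu)$-tight circulation on $S$, extended by zero. Suppose that*

$$\sum_{x\ne y}d\big(F^1(x,y),\,h(x)F^0(x,y)\big)\le J,\qquad\pi(X\setminus S)\le J.$$

*Then $\pi(G)-\nu(G)\le C\sqrt{J\,\pi(G)}$ for every $G\subset X$.*

We derive (6.4) in three steps.

*Step 1: pruning.* Choose a nonempty $S\subset A$ that minimizes

$$\Lambda(q,S)+\frac{\pi(S)}{2\Theta},$$

and put $\lambda=\Lambda(q,S)$. This choice resembles expander pruning [15]. The graph on $S$ is strongly connected, since otherwise one of its strong components would have the same eigenvalue and smaller measure.

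Let $\ell,\phi>0$ be left and right eigenvectors for $\lambda$, extended by zero and normalized so that $\nu=\ell\phi$ is a probability measure. Put $h=\nu/\pi$, and for $x\ne y$ define

$$F^0(x,y)=\pi(x)P(x,y),\qquad F^1(x,y)=\ell(x)P(x,y)\phi(y).$$

These are circulations on $A$ and on $S$, respectively. The second is the stationary flow of the Doob transform.

*Step 2: tightness.* Let $\emptyset\ne R\subsetneq S$. By minimality, $\Lambda(q,S\setminus R)\ge\lambda+\pi(R)/(2\Theta)$. Take $u$ from (6.1) for the set $S\setminus R$ and $t=\lambda+\pi(R)/(4\Theta)$. On $S\setminus R$, the function $\psi=u/\phi$ satisfies

$$\mathcal L^1\psi=\ell\cdot\big((I-P)u+(q-\lambda)u\big)\ge\frac{\pi(R)}{4\Theta}\,\nu\,\psi,$$

where $\mathcal L^1$ is the Laplacian of $F^1$. Thus $4\Theta F^1$ is $(\pi,\nu)$-tight. Likewise, (6.1) and (6.2) show that $4\Theta F^0$ is $(\pi,\pi)$-tight.

*Step 3: entropy.* Let $H=\sum_{x\ne y}d(F^1(x,y),h(x)F^0(x,y))$. The logarithmic terms add up to $\sum F^1(x,y)\log(\phi(y)/\phi(x))$, which vanishes because $F^1$ is a circulation. Hence

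$$H=\sum_{x\in S}\nu(x)\Big(1-\frac{P\phi(x)}{\phi(x)}\Big)=\lambda-\nu(q).$$

Next let $v$ be the Perron vector of $P_S$, extended by zero. Use (6.6) with $\xi=\log(v(y)/v(x))$ for $x,y\in S$, and use $d(0,b)=b$ for $y\notin S$. Together with (6.2), this gives

$$H\ge\sum_{x\in S}\nu(x)\Big(1-\frac{Pv(x)}{v(x)}\Big)=\Lambda(0,S)\ge\frac{\pi(A\setminus S)}\Theta.$$

Comparing $S$ with $A$ in Step 1 now yields

$$\Lambda(q)\ge\lambda-\frac{\pi(A\setminus S)}{2\Theta}\ge\nu(q)+\frac H2.$$

Apply Lemma 6.1 to $4\Theta F^0$ and $4\Theta F^1$, with $J=4\Theta H$ and $G=\{q>t\}$. Integrating over $t$, we obtain

$$\pi(q)-\nu(q)\le C\sqrt{\Theta H}\,\|q\|_*\le\frac H2+C\,\Theta\|q\|_*^2 .$$

The last two displays prove (6.4).

Inequality (3.1) follows from (6.3) and (6.4). For (3.2), take $q=(1-\mu)r$ and $a=C\Theta\varepsilon$, with $C$ as in (6.4). By (2.1), for $0<t\le1$,

$$\mu\ge\Lambda(tq)\ge t(1-at)\,\pi(q).$$

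The choice $t=1/(1+2a)$ gives $\mu\ge\pi(q)/(1+4a)$. Since $\pi(q)\ge(1-\mathcal N)\pi(r)=\mathcal N$, this proves (3.2) and the theorem. ∎

### 6.4. The symmetric case

To prove Proposition 3.3, let $q=(1-\mu)r$ and $b=(1-\mu)\varepsilon$, so that $\mu\le\pi(q)\le b$. By (6.3), the first inequality in (3.4) is equivalent to

$$\Gamma(\pi(q)-\mu)\le\mu(b-\mu).\tag{6.7}$$

This is immediate if $\mu\ge\Gamma$. Otherwise put $a=\Gamma-\mu>0$, and normalize the eigenvector for $\Lambda(q)$ by $\pi(\phi)=1$. The Poincaré inequality gives $\pi((a+q)\phi^2)\le\Gamma$. By Cauchy–Schwarz and convexity,

$$1\le\Gamma\,\pi\Big(\frac1{a+q}\Big)\le\Gamma\,\frac{a+b-\pi(q)}{a(a+b)},$$

which rearranges to (6.7). The second inequality in (3.4) follows from $\mu(\varepsilon-\mu)\le\varepsilon^2/4$.

If $|A|=2$ and $r=(0,\varepsilon)$, the eigenvalue equation reads $(\Gamma-\mu+q)\phi=\Gamma$. Then $a>0$ and each step leading to (6.7) is an equality. Fix such a cluster with uniform $\pi$ and let $\varepsilon\to0$. Then $\mu\sim\varepsilon/2$ and $\mathcal N-\mu\sim\varepsilon^2/(4\Gamma)$. ∎

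## Appendix

We prove Lemma 6.1. We first attach a flux $\kappa$ to a tight circulation, and show that any set of mass much larger than $\kappa$ contains many pieces that each carry nearly this flux. We then compare the two circulations on such pieces. A small value of $J$ forces $h$ to be close to the ratio of the two fluxes, and hence nearly constant.

### A.1. Traces and capacities

We recall some standard facts; see [2, 8]. The *jump chain* of a circulation $F$ on $X$ moves from $x$ to $y$ with probability proportional to $F(x,y)$. For $Z\subset X$, the *trace* of $F$ is the circulation on $Z$ given by

$$F_Z(x,y)=\sum_vF(x,v)\,\mathbb P_v(\text{the chain first meets }Z\text{ at }y),\qquad x\ne y.$$

It can be computed by eliminating the nodes outside $Z$ one at a time. Its Laplacian $\mathcal L_Zg$ is the restriction to $Z$ of $\mathcal L$ applied to the harmonic extension of $g$. We write $F_Z(U,R)=\sum_{x\in U,\,y\in R}F_Z(x,y)$.

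The *capacity* of disjoint nonempty sets is $\mathrm{cap}(U,R)=F_{U\cup R}(U,R)$. It is symmetric, and nondecreasing in each set. Up to the factor $\sum_{x,y}F(x,y)$, it is the long-run frequency of passages of the jump chain from $U$ to $R$.

Let $w^*$ be the probability that the jump chain of $F^\top$ reaches $U$ before $R$. Then $\mathcal L^\top w^*$ vanishes outside $U\cup R$, and on $U$ it is a nonnegative measure of mass $\mathrm{cap}(U,R)$. If $g$ vanishes on $R$, the identity $\sum g\,\mathcal L^\top w^*=\sum w^*\mathcal Lg$ gives

$$\mathrm{cap}(U,R)\,\min_Ug\le\sum_{x\notin R}(\mathcal Lg(x))_+,\tag{A.1}$$

$$\sum_{x\in U}\mathcal Lg(x)\le\mathrm{cap}(U,R)\,\max_Ug\qquad\text{if }\mathcal Lg\ge0\text{ outside }R.\tag{A.2}$$

### A.2. The structure of tight circulations

Let $F$ be $(m,\rho)$-tight, let $m(R)>0$, and take $\psi$ from (6.5). A *band* is a set $\{x\notin R:\ t\le\log\psi(x)\le t+1\}$. For $Y$ disjoint from $R$, (A.2) with $g=\psi$ shows that

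$$\rho(Y\cap\text{band})\le3\,\mathrm{cap}(Y,R)/m(R).\tag{A.3}$$

**Lemma A.1.** *Let $F$ be $(m,\rho)$-tight, and let $Y,R$ be disjoint and nonempty. Suppose that $n\ge1$ is an integer, $L\ge2$, and*

$$m(R)\,\rho(Y)\ge20nL\,\mathrm{cap}(Y,R).$$

*Then there are disjoint sets $N_1,\dots,N_n\subset R^c$ and sets $U_j\subset Y\cap N_j$ with*

$$\rho(U_j)\ge\frac{\rho(Y)}{2n},\qquad\mathrm{cap}(U_j,N_j^c)\le(1+3e^{-L})\,\mathrm{cap}(Y,R).$$

*Proof.* By (A.3), each band meets $Y$ in mass at most $\omega=3\rho(Y)/(20nL)$. Scan $Y$ in order of increasing $\log\psi$. Let $U_j=Y\cap\{s_j\le\log\psi\le t_j\}$ be the shortest initial segment of the remaining nodes that has mass at least $\rho(Y)/(2n)$. Then discard the nodes with $t_j<\log\psi\le t_j+2L$. One round uses mass at most $\rho(Y)/(2n)+(2L+2)\omega\le\rho(Y)/n$, so $n$ rounds are possible. The sets $N_j=\{x\notin R:\ s_j-L<\log\psi<t_j+L\}$ are disjoint.

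The function $\psi$ is a nonnegative supermartingale for the jump chain stopped at $R$. It therefore grows by a factor $e^L$ with probability at most $e^{-L}$. To leave $N_j$ from $U_j$ and come back without meeting $R$, the chain must achieve such growth either on the way out or on the way back. This has probability at most $2e^{-L}$.

Hence at least a fraction $1-2e^{-L}$ of the passages from $N_j^c$ to $U_j$ are followed by a visit to $R$ before the next such passage. It follows that

$$(1-2e^{-L})\,\mathrm{cap}(U_j,N_j^c)\le\mathrm{cap}(U_j,R)\le\mathrm{cap}(Y,R).$$

Finally, $(1-2e^{-L})^{-1}\le1+3e^{-L}$ for $L\ge2$. ∎

We refer to this operation as *slicing $Y$ relative to $R$*. In the next two lemmas, $m$ is a probability measure and $F$ is $(m,m)$-tight. Define the *flux*

$$\kappa=\min\{\mathrm{cap}(Y,R):\ Y\cap R=\emptyset,\ m(Y)\ge1/8,\ m(R)\ge1/8\},$$

with $\kappa=\infty$ if there is no such pair.

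**Lemma A.2.** *Let $0<\theta\le1$.*

(a) *If $\mathrm{cap}(Y,R)\le\kappa/(1+\theta)$, then $m(Y)m(R)\le C\log(2/\theta)\,\mathrm{cap}(Y,R)$. In particular, all disjoint nonempty $Y,R$ satisfy*

$$\mathrm{cap}(Y,R)\ge c\min\{\kappa,\ m(Y)m(R)\}.\tag{A.4}$$

(b) *Let $E,Y$ be disjoint, and let $\sigma$ be any measure with $\sigma(Y)>0$. If $m(E)\ge Cn\kappa\log(2/\theta)$, there are disjoint $U_1,\dots,U_n\subset E$ and a set $Y'\subset Y$ such that, with $Z=Y'\cup\bigcup_jU_j$,*

$$m(U_j)\ge\frac{m(E)}{8n},\qquad\sigma(Y')\ge\frac{\sigma(Y)}2,\qquad F_Z(U_j,Z\setminus U_j)\le(1+\theta)\kappa .$$

*Proof.* Take $L=2+\log(2/\theta)$, so that $(1+3e^{-L})^2<1+\theta$.

(a) Suppose that $m(Y)m(R)\ge480L\,\mathrm{cap}(Y,R)$. Slice $Y$ relative to $R$ into two pieces, and keep a pair $(U,N)$ with $m(N)\le1/2$. Then $m(U)m(N^c)\ge m(Y)/8\ge40L\,\mathrm{cap}(U,N^c)$. We may therefore slice $N^c$ relative to $U$ into two pieces. Keep a pair $(U',N')$ with $m(N')\le1/2$. Since $m(U')\ge1/8$,

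$$\kappa\le\mathrm{cap}(U',N'^c)<(1+\theta)\,\mathrm{cap}(Y,R).$$

This proves the first assertion. Its case $\theta=1$ gives (A.4).

(b) The hypothesis implies that $\kappa L$ is small. We can thus apply Lemma A.1, with two pieces, to a pair attaining $\kappa$. One of the resulting pairs $(U,N)$ satisfies

$$m(U)\ge1/32,\qquad m(E\setminus N)\ge m(E)/2,\qquad\mathrm{cap}(U,E\setminus N)\le(1+3e^{-L})\kappa.$$

The hypothesis now allows us to slice $E\setminus N$ relative to $U$ into $2n$ pairs $(U_j,N_j)$. Keep the $n$ pairs with the smallest values of $\sigma(Y\cap N_j)$. Let $Y'$ be the part of $Y$ outside the retained sets $N_j$. Then $Z\setminus U_j\subset N_j^c$, and all three bounds follow. ∎

The next lemma will show that the time spent in a piece during one passage is concentrated. The exact coefficient $1/2$ is needed for this.

**Lemma A.3.** *Suppose that $\mathrm{cap}(U,R)\le2\kappa$ and $m(U)m(R)\ge6\kappa$. Let $g=0$ on $R$ and $\mathcal Lg=m1_U$ outside $R$. Then*

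$$\sum_{x\in U}m(x)g(x)\le\frac{m(U)^2}{2\kappa}+C\,\frac{m(U)}{m(R)}.$$

*Proof.* Put $\beta=m(R)$ and $\omega=6\kappa/\beta\le m(U)$. By (A.3), each band meets $U$ in mass at most $\omega$. List $U$ in order of increasing $\psi$, and split it into consecutive blocks $U_1,U_2,\dots$ with masses in $[\omega,3\omega]$. Write $g=\sum_jg_j$, where $g_j$ vanishes on $R$ and $\mathcal Lg_j=m1_{U_j}$ elsewhere.

By the maximum principle, $g_j\le\psi/(\beta\min_{U_j}\psi)$. Summing over the bands below $U_j$ gives

$$\sum_{i<j}\sum_{U_i}m\,g_j\le2\omega/\beta.\tag{A.5}$$

Let $z_j=m(U_j)/\kappa\le18/\beta$ and $V_t=\{x\in U:g_j(x)\ge t\}$. For $0\le s<t$ and $V_t\ne\emptyset$, (A.1) applied to $(g_j-s)_+$ gives

$$(t-s)\,\mathrm{cap}(V_t,R)\le m(U_j\cap V_s).$$

First take $s=0$ and $t=(1+\theta)z_j$, with $0<\theta\le1$. Lemma A.2(a) yields $m(V_t)\le C\omega\log(2/\theta)$.

Next take any $s\ge0$ and $t=s+C'/\beta$, with $C'\ge36$. Then $\mathrm{cap}(V_t,R)\le\kappa/2$, and the same lemma yields $m(V_t)\le(C/C')\,m(V_s)$. For a large absolute $C'$, the mass therefore halves at each such step. Together, the two estimates give

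$$\sum_Um\,(g_j-z_j)_+=\int_{z_j}^\infty m(V_t)\,dt\le C\omega/\beta.\tag{A.6}$$

There are at most $m(U)/\omega$ blocks. By (A.5) and (A.6),

$$\sum_Umg\le\frac1\kappa\sum_{i\ge j}m(U_i)m(U_j)+\frac{Cm(U)}\beta=\frac{m(U)^2+\sum_jm(U_j)^2}{2\kappa}+\frac{Cm(U)}\beta.$$

Since $\sum_jm(U_j)^2\le3\omega\,m(U)$, the lemma follows. ∎

### A.3. Comparing the two circulations

From now on we assume the hypotheses of Lemma 6.1. We may suppose that $J>0$, by taking a limit. We may also suppose that $J$ is below any fixed absolute constant, since otherwise the lemma follows from $\pi(G)\le\sqrt{\pi(G)}$. Write $\mathrm{cap}_i$ for the capacity of $F^i$.

For $U\subset Z\subset S$, let $D_Z(U)$ be the sum of

$$\Big(\sqrt{F_Z^1(x,y)}-\sqrt{h(x)F_Z^0(x,y)}\Big)^2+F_Z^0(x,y)\Big(\sqrt{h(x)}-\sqrt{h(y)}\Big)^2$$

over the ordered pairs $x\ne y$ in $Z$ with at least one endpoint in $U$.

**Lemma A.4.** *We have $D_Z(Z)\le3J$. Consequently, among any $n$ disjoint subsets of $Z$ there is one with $D_Z(U)\le6J/n$.*

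*Proof.* We first show that eliminating a node $v$ does not increase $\sum d(F^1(x,y),h(x)F^0(x,y))$. Let $p^i$ be the jump distribution of $F^i$ at $v$, with $p^1=p^0$ if $v\notin S$. Put $\Delta=\sum_yp^1(y)\log(p^1(y)/p^0(y))$. Elimination adds $F^i(x,v)p^i(y)$ to $F^i(x,y)$ and discards loops. For each $x$,

$$\sum_yd\big(F^1(x,v)p^1(y),\,h(x)F^0(x,v)p^0(y)\big)=d\big(F^1(x,v),\,h(x)F^0(x,v)\big)+F^1(x,v)\Delta .$$

Before elimination, the edges leaving $v$ contributed at least $\Delta\sum_yF^1(v,y)=\Delta\sum_xF^1(x,v)$. The claim now follows from the subadditivity of $d$.

Thus $\sum d(F^1_Z(x,y),h(x)F_Z^0(x,y))\le J$. The first inequality in (6.6) bounds the first part of $D_Z(Z)$ by $J$. The second, with $\xi=\frac12\log(h(y)/h(x))$, bounds the second part by $2J$, because both traces are circulations. Finally, each pair $(x,y)$ touches at most two of the $n$ subsets. ∎

Put $\Psi_Z(U)=\sum_{x\in U,\,y\in Z\setminus U}h(x)F_Z^0(x,y)$. By the definition of $D_Z$,

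$$F^1_Z(U,Z\setminus U)\le2\Psi_Z(U)+2D_Z(U),\qquad\Psi_Z(U)\le2F_Z^1(U,Z\setminus U)+2D_Z(U).\tag{A.7}$$

### A.4. Very small and very large values of $h$

**Lemma A.5.** *There is an absolute $M\ge2$ such that $X_0=\{1/(2M)<h<2M\}$ satisfies*

$$\pi(X_0^c)+\nu(X_0^c)\le CJ.$$

*Proof.* It suffices to find an absolute $K$ such that

$$\pi(0<h\le b)\,\nu(h\ge Mb)\le2KJ\qquad\text{for }b\in\{1/(2M),\,2\}.\tag{A.8}$$

Indeed, $\nu(h\ge1/2)\ge1/2$, $\pi(h=0)\le J$, and $\pi(0<h\le2)\ge1/2-J$. In the rest of this proof, $c$ and $C$ do not depend on $M$ or $K$. We choose $M$ large, and then $K$ large in terms of $M$.

Let $E=\{0<h\le b\}$, $a=Mb$, and $Y_k=\{2^ka\le h<2^{k+1}a\}$ for $k\ge0$. Let $Y$ be the union of the $Y_k$ over even $k$ or over odd $k$, whichever has the larger $\nu$-mass. Suppose that (A.8) fails. Then $p=\pi(E)\nu(Y)>KJ$.

Let $\kappa$ be the flux of $F^0$ for $m=\pi$. For $Z\subset S$, $U\subset Y\cap Z$ and nonempty $R\subset Z\setminus U$, we claim that

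$$\min\{a\kappa,\ \pi(R)\nu(U)\}\le C\big(\Psi_Z(U)+D_Z(U)\big).\tag{A.9}$$

To see this, put $U^k=U\cap Y_k$. By (A.4),

$$\min\{a\kappa,\ \pi(R)\nu(U^k)\}\le C\,2^ka\,F_Z^0(U^k,Z\setminus U^k).$$

Sum over $k$. The left sides add up to at least the left side of (A.9). On the right, the edges that leave $U$ contribute at most $C\Psi_Z(U)$. An edge between different sets $U^k$ changes $h$ by a factor of at least $2$, so that $h(x)\le12(\sqrt{h(x)}-\sqrt{h(y)})^2$. These edges contribute at most $CD_Z(U)$, and (A.9) follows.

Apply (A.9) with $Z=E\cup Y$, $U=Y$ and $R=E$. The same observation gives $\Psi_Z(Y)\le12D_Z(Y)$, so $\min\{a\kappa,p\}\le CJ$. For large $K$, this forces $Mb\kappa\le CJ$. Hence $J/(b\kappa)\ge1$ for large $M$, and $n=\lceil J/(b\kappa)\rceil$ satisfies

$$J/n\le b\kappa,\qquad p\ge Knb\kappa/2.\tag{A.10}$$

By (A.10) and the choice of $K$, Lemma A.2(b) applies to $F^0$ with $\theta=1$ and $\sigma=\nu$. Using Lemma A.4, select a piece $U\subset E$ with $D_Z(U)\le6b\kappa$. This piece and the set $Y'\subset Y$ satisfy

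$$\pi(U)\,\nu(Y')\ge Kb\kappa/32,\qquad\mathrm{cap}_1(U,Y')\le16b\kappa,$$

where the second bound comes from (A.7) and $\Psi_Z(U)\le2b\kappa$.

We now apply Lemma A.1 twice to $F^1$, with $L=2$. First slice $Y'$ relative to $U$ into two pieces. One resulting pair $(Y'',N)$, with $R=S\setminus N$, satisfies

$$\nu(Y'')\ge\nu(Y)/8,\qquad\pi(R)\ge\pi(S)/2\ge1/4,\qquad\mathrm{cap}_1(Y'',R)\le24b\kappa.$$

Since $\pi(R)\nu(Y'')\ge Knb\kappa/64$, we can next slice $Y''$ relative to $R$ into $n$ pieces. Let $Z'$ be the union of these pieces and $R$. By Lemma A.4, some piece $U'$ satisfies

$$\nu(U')\ge Kb\kappa/32,\qquad F^1_{Z'}(U',Z'\setminus U')\le36b\kappa,\qquad D_{Z'}(U')\le6b\kappa .$$

Now (A.7) and (A.9) give $\min\{M,K/128\}\le C$. This is false for large $M$ and $K$. ∎

### A.5. Small fluctuations of $h$

Fix $M$ as in Lemma A.5, and allow constants to depend on it. Let $m=\pi(\,\cdot\mid X_0)$. As $J$ is small, $m\le2\pi$ and $m\le4M\nu$. We multiply $F^0$, $F^1$ and $J$ by $8M$. Both circulations are then $(m,m)$-tight, and Lemma A.4 remains valid. Let $\kappa_0$ and $\kappa_1$ be their fluxes for $m$.

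To treat the two circulations together, let $(F,F',k,\kappa,\kappa')$ stand for either

$$(F^0,F^1,h,\kappa_0,\kappa_1)\qquad\text{or}\qquad(F^1,F^0,1/h,\kappa_1,\kappa_0).$$

In both cases $c\le k\le C$ on $X_0$. For $Z\subset X_0$, the sum of $\big(\sqrt{F_Z'(x,y)}-\sqrt{k(x)F_Z(x,y)}\big)^2$ over the pairs touching $U$ is at most $CD_Z(U)$.

**Lemma A.6.** *Let $U,R$ be disjoint subsets of $Z\subset X_0$, and suppose that $h$ varies by at most $4\delta$ on $Z$. Put*

$$\Phi=F_Z(U,Z\setminus U),\qquad\Phi'=F'_Z(U,Z\setminus U),\qquad D=D_Z(U).$$

*Suppose that $\Phi\le(1+\theta)\kappa$ and $m(U)m(R)\ge\kappa/\theta$, where $\theta>0$ is below a suitable absolute constant. Then*

$$\mathrm{dist}\Big(\frac{\Phi'}\Phi,\ [\min_Uk,\max_Uk]\Big)\le C\Big(\frac D\kappa+\sqrt{\frac{\theta D}\kappa}+\delta\sqrt\theta\Big).$$

*Proof.* For small $\theta$, Lemma A.2(a) gives $\Phi\ge\mathrm{cap}(U,R)\ge\kappa/2$. Let $g$ solve $\mathcal L_Zg=m$ on $U$, with $g=0$ on $Z\setminus U$, and put $z=m(U)/\Phi$. By the maximum principle, $g$ is at most the function of Lemma A.3. Hence

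$$2\sum_Umg\le(1+C\theta)\,z^2\Phi.\tag{A.11}$$

Write $\sum_{\rm in}$ for a sum over the entering edges, those with $x\in Z\setminus U$ and $y\in U$. We have $\sum_{\rm in}F_Z=\Phi$ and $\sum_{\rm in}F_Z\,g(y)=m(U)$. Moreover, $\sum_{x,y}F_Z\,(g(y)-g(x))^2=2\sum_Umg$. It follows that

$$\sum_{x\in U,\,y\in Z}F_Z\,(g(y)-g(x))^2+\sum_{\rm in}F_Z\,(g(y)-z)^2=2\sum_Umg-z^2\Phi\le C\theta z^2\Phi.\tag{A.12}$$

Let $\hat g=\min(g,2z)$, and let $f=\mathcal L_Z\hat g$ on $U$. Then $f\ge0$, and $f\ge m$ at the nodes where $g\le2z$. By (A.11) and Markov's inequality, these nodes carry at least half of $m(U)$. Thus

$$\hat z:=\frac1\Phi\sum_Uf=\frac1\Phi\sum_{\rm in}F_Z\,\hat g(y)\in[z/2,\,2z].$$

Define $\xi(x,y)=\hat g(y)-\hat g(x)$ for $x\in U$, $\xi(x,y)=\hat g(y)-\hat z$ on entering edges, and $\xi=0$ elsewhere. Then $|\xi|\le2z$. Truncating $g$, and then centering at the mean $\hat z$, can only decrease the left side of (A.12). So $\sum F_Z\xi^2\le C\theta z^2\Phi$.

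Since $F_Z'$ is a circulation, $\sum F_Z'\xi=-\hat z\Phi'$. On the other hand,

$$\sum k(x)F_Z\,\xi=-\sum_Ukf+\sum_{\rm in}k(x)F_Z\,\xi.$$

We have $\sum_{\rm in}F_Z\xi=0$, and $k$ varies by at most $C\delta$ on $Z$. By Cauchy–Schwarz, the last sum is therefore at most $C\delta\sqrt\theta\,z\Phi$ in absolute value.

Finally, the inequality $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$ and Cauchy–Schwarz give

$$\sum|F_Z'-k(x)F_Z|\,|\xi|\le Cz\big(D+\sqrt{\theta\Phi D}\big).$$

Combining these estimates,

$$\Big|\hat z\Phi'-\sum_Ukf\Big|\le Cz\big(D+\sqrt{\theta\Phi D}+\delta\sqrt\theta\,\Phi\big).$$

Divide by $\hat z\Phi=\sum_Uf$. The lemma follows, because $\sum_Ukf/\sum_Uf$ is an average of $k$ over $U$. ∎

**Lemma A.7.** *Let $\delta>0$, and let $E,Y\subset X_0$ be nonempty with $\max_Eh+\delta\le\min_Yh$. Suppose that $h$ varies by at most $4\delta$ on $E\cup Y$. Then*

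$$m(E)\,m(Y)\le CJ/\delta^2.$$

*Proof.* Note that $\delta\le2M$. Put $p=m(E)m(Y)$, and suppose that $J\le\eta^2\delta^2p$. We derive a contradiction when $\eta$ is a sufficiently small absolute constant. The constants below do not depend on $\eta$.

Lemma A.4 with $Z=E\cup Y$ gives $\mathrm{cap}_0(E,Y)\le CJ/\delta^2\le C\eta^2p$. By (A.7), the same bound holds for $\mathrm{cap}_1(E,Y)$. Hence $\kappa_0,\kappa_1\le C\eta^2p$ by (A.4).

Fix either choice of $(F,F',k,\kappa,\kappa')$. Denote by $E^-$ whichever of $E,Y$ has the smaller values of $k$, and by $E^+$ the other. Then

$$\max_{E^-}k+c\delta\le\min_{E^+}k.\tag{A.13}$$

Set

$$n=\Big\lceil\frac J{\eta\delta\kappa}\Big\rceil,\qquad\theta=\frac{16n\kappa}p.$$

We always have $\theta\le C\eta$. If $n\ge2$, we also have $\theta\le32\eta\delta$.

Since $m(E^-)\ge16n\kappa/\theta$ and $\theta$ is small, Lemma A.2(b) applies to $F$ and the sets $E^-,E^+$, with $\sigma=m$. Together with Lemma A.4, it provides $Z\subset E\cup Y$, a piece $U\subset E^-$ and a set $R\subset E^+$ such that

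$$\Phi\le(1+\theta)\kappa,\qquad m(U)m(R)\ge\frac p{16n}=\frac\kappa\theta,\qquad D\le\frac{6J}n.$$

In particular, $D/\kappa\le6\eta\delta$ and $\theta D/\kappa\le96\eta^2\delta^2$. Lemma A.6 gives

$$\Phi'/\Phi\le\max_{E^-}k+C\sqrt\eta\,\delta.\tag{A.14}$$

Suppose that $n=1$. Then $Z=U\cup R$, so the flows out of $R$ are also $\Phi$ and $\Phi'$, and $D_Z(R)\le3J$. Lemma A.6, with $U$ and $R$ exchanged, gives $\Phi'/\Phi\ge\min_{E^+}k-C\sqrt\eta\,\delta$. This contradicts (A.13) and (A.14).

So $n\ge2$. We claim that $\kappa'\le(1+\theta)\Phi'$. Otherwise, Lemma A.2(a) for $F'$ and (A.14) would give

$$\kappa/\theta\le m(U)m(R)\le C\log(2/\theta)\,\Phi'\le C\log(2/\theta)\,\kappa,$$

which is false for small $\theta$. Since $\theta\le32\eta\delta$, we conclude that

$$\frac{\kappa'}\kappa\le(1+\theta)^2\,\frac{\Phi'}\Phi\le\max_{E^-}k+C\sqrt\eta\,\delta .$$

This holds for both choices of $F$. Multiplying the two inequalities gives

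$$1\le\frac{\max_Eh}{\min_Yh}+C\sqrt\eta\,\delta\le1-\frac\delta{2M}+C\sqrt\eta\,\delta,$$

a contradiction for small $\eta$. ∎

*Proof of Lemma 6.1.* Let $\bar h$ be a median of $h$ under $m$. We claim that

$$m(|h-\bar h|\ge t)\le CJ/t^2\qquad(t>0).\tag{A.15}$$

This is trivial if $h$ is constant on $X_0$. Otherwise let $t=\delta$ maximize $t^2m(|h-\bar h|\ge t)$, and put $p_0=m(|h-\bar h|\ge\delta)$. By maximality, $m(|h-\bar h|\ge2\delta)\le p_0/4$. Hence, for one choice of sign,

$$m\big(\delta\le\pm(h-\bar h)<2\delta\big)\ge\frac{3p_0}8,\qquad m\big(0\le\mp(h-\bar h)<2\delta\big)\ge\frac14.$$

Lemma A.7, applied to these two subsets of $X_0$, gives $\delta^2p_0\le CJ$. This proves (A.15).

For any $G\subset X$, it follows that

$$\sum_{G\cap X_0}\pi\,|h-\bar h|\le\int_0^\infty\min\{\pi(G),\,CJ/t^2\}\,dt\le C\sqrt{J\pi(G)}.$$

The case $G=X$, together with Lemma A.5, shows that $|\bar h-1|\le C\sqrt J$. Lemma A.5 also gives $\pi(G\setminus X_0)\le\min\{\pi(G),CJ\}\le C\sqrt{J\pi(G)}$. Therefore

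$$\pi(G)-\nu(G)\le\pi(G\setminus X_0)+\sum_{G\cap X_0}\pi\,|h-\bar h|+|\bar h-1|\,\pi(G)\le C\sqrt{J\pi(G)}.\qquad∎$$
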